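\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\let\bar\overline

\title{Congestion problems with multidimensional targets:\\ nestedness for costs near a linear index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the cost of optimal transport from a fixed measure $\bar\mu\,dx$ on $\R^m$ to a free measure on $Y\subset\R^n$, $m>n$, plus a congestion energy of the free measure. Nenna and Pass gave a condition under which the minimizer is nested when $n=1$. We prove a nestedness theorem for every $n\geq2$. We assume that $Y$ is uniformly convex, that the congestion integrand is $C^3$, and that $\bar\mu^{1/(n-1)}$ is compactly supported and semiconvex on $\R^m$. If the cost is close enough in $C^8$ to a non-degenerate index cost $-I(x)\cdot y$, then every minimizer satisfies the generalized nestedness condition and the optimal map is globally Lipschitz. Lipschitz, semiconvex potential and interaction terms may be added. For affine $I$ and $m\geq 3n-2$, uniform measures on smooth, uniformly convex domains are also covered. A counterexample shows that the exponent $1/(n-1)$ cannot be increased.
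\end{abstract}

\tableofcontents

\section{Introduction}

Let $X\subset\R^m$ and $Y\subset\R^n$ be bounded domains with $m>n$, and let $\mu=\bar\mu\,dx$ be a probability measure on $X$. We study the minimizers over $\nu=\bar\nu\,dy\in\PP(\bar Y)$ of
\begin{equation}\label{eq:J}
\mathcal J(\nu)=\T_c(\mu,\nu)+\int_Y f(\bar\nu)\,dy+\int V\,d\nu+\frac12\iint W\,d\nu\,d\nu ,
\end{equation}
where
\begin{equation}\label{eq:OT}
\T_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c(x,y)\,d\pi(x,y)
\end{equation}
and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. By work of Blanchet and Carlier \cite{BC}, minimizers yield Cournot--Nash equilibria of a game with types $x$ and strategies $y$. The convex function $f$ penalizes crowded strategies.

When $m>n$, the Kantorovich potential on $Y$ solves a Monge--Amp\`ere type equation which is in general non-local. It becomes local under a condition called nestedness, introduced for $n=1$ by Chiappori, McCann and Pass \cite{CMP} and generalized to all $n$ by McCann and Pass \cite{MP}. This condition involves $\nu$, which in \eqref{eq:J} is the unknown. Nenna and Pass \cite{NP} showed that it can nevertheless be guaranteed in advance in two cases of \eqref{eq:J}. Their Theorem 15 allows any $n$, under convexity and boundary assumptions, but has no congestion term. Their Theorem 11 treats congestion, with $V=W=0$, but requires $n=1$. The same division appears in \cite{NPnote}, and the semi-discrete congestion theorem of Abdul Halim, Omarov and Pass \cite{AOP} also concerns one dimensional targets.

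The hypothesis of \cite[Theorem 11]{NP} compares a lower bound on $\bar\nu$ with the rate at which the level sets of $x\mapsto D_yc(x,y)$ sweep out mass as they turn. For bounded $\bar\mu$ it holds, for instance, when $c$ is close to an index cost, or when $Y$ is a short interval and $f$ is the entropy. The proof uses the order of the real line to construct the solution by splitting mass, and this construction is not available for $n\geq2$. In addition, a lower bound on $\bar\nu$ then controls only an average of determinants, while nestedness requires control of every eigenvalue. McCann and Pass \cite[Theorem 4]{MP} deduce nestedness from $C^2$ regularity of both potentials and connectedness of level sets. For $m>n\geq2$ they leave open when the potential is smooth, and when it satisfies the strict inequality $D^2_{yy}c-D^2v>0$.

In this paper we obtain this inequality, and with it nestedness of the minimizers of \eqref{eq:J}, for all $m>n\geq2$. We do so for costs near $-I(x)\cdot y$ and for small targets, under assumptions on the data alone.

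Several ideas in the proof come from elsewhere. We compare the potential with an envelope, following the convex envelope method of Alvarez, Lasry and Lions \cite{ALL}. Our envelope is built from curved functions with two weights, modeled on those in Pogorelov's second derivative estimate. One of the weights gives the family a convexity property of the kind studied by Ma, Trudinger and Wang \cite{MTW} and Loeper \cite{Loeper}. The exponent $1/(n-1)$ is the one found by Guan \cite{Guan} and Guan, Trudinger and Wang \cite{GTW} for the degenerate Monge--Amp\`ere equation, and our counterexample uses an anisotropic scaling, as do those of Wang \cite{Wang}. For $m=n$, regularity for costs near $-x\cdot y$ was proved by Warren \cite{Warren} and by Chen and Figalli \cite{CF}. The main new ingredient is Proposition \ref{prop:convex}, a convexity property of the unequal dimensional operator which persists where the mass of the level sets tends to zero.

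\paragraph{Main results.}
Throughout, $m>n\geq2$. The first three results assume that $Y$ is uniformly convex and that the pair $(I,\mu)$ is admissible (Definition \ref{def:adm}). Admissibility holds if $I$ is a smooth submersion and $\bar\mu^{1/(n-1)}$, extended by zero, is semiconvex; $X$ need not be convex. It also holds if $I$ is affine and onto, $\mu$ is uniform on a smooth, uniformly convex domain, and $m\geq3n-2$.
\begin{itemize}
\item Theorem \ref{thm:main} is the main theorem. Let $f$ be a $C^3$ congestion integrand as in \eqref{eq:f}, and let $V$ and $W$ be Lipschitz and semiconvex. If $c$ is close enough to $-I(x)\cdot y$ in $C^8$, then every minimizer of \eqref{eq:J} satisfies the generalized nestedness condition, its potential solves the local equation almost everywhere, and the optimal map is Lipschitz on $\bar X$. The functional need not be convex.
\item Theorem \ref{thm:criterion} is the underlying criterion. For costs near $-I(x)\cdot y$, it also gives nestedness of \eqref{eq:OT} for a prescribed $\nu$ such that $\log\bar\nu$ is Lipschitz and semiconcave. This is a counterpart for $n\geq2$ of \cite[Corollary 4]{NP}.
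\item Corollary \ref{cor:small} treats a general smooth cost on sufficiently small dilates of a fixed target about a point $y_*$, with $I=-D_yc(\cdot,y_*)$. It needs a growth condition on $f$, which the entropy satisfies.
\item Theorem \ref{thm:sharp} shows that the main theorem becomes false if $1/(n-1)$ is replaced by any larger exponent, even for the entropy with $V=W=0$ and $Y$ a ball. In particular, a bound on $\bar\mu$, which suffices when $n=1$, does not suffice when $n\geq2$.
\end{itemize}
Unlike the one dimensional threshold in \cite{NP}, our smallness threshold is not evaluated explicitly. We do not know whether the restriction $m\geq3n-2$ for uniform measures is needed.

\paragraph{Organization of the paper.}
Section \ref{sec:OT} concerns the transport problem and proves the nestedness criterion. Section \ref{sec:var} applies it to \eqref{eq:J} and gives the counterexample. An estimate on integrals over level sets is proved in Appendix \ref{app}.

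\section{Optimal transport to a multidimensional target}\label{sec:OT}

We assume that $X$ is bounded, open and connected, that $\bar\mu>0$ almost everywhere in $X$, and that $Y$ is bounded, open and convex. We extend $\bar\mu$ by zero outside $X$. A function $F$ is \emph{$L$-semiconvex} if $F+\frac L2|\cdot|^2$ is convex, and \emph{$L$-semiconcave} if $-F$ is $L$-semiconvex.

For $c\in C^2(\R^m\times\R^n)$, the dual of \eqref{eq:OT} is solved by potentials satisfying
\[
u(x)=\min_{y\in\bar Y}\,[c(x,y)-v(y)],\qquad v(y)=\min_{x\in\bar X}\,[c(x,y)-u(x)],
\]
and these are unique up to an additive constant \cite[Proposition 7.18]{San}. We write
\[
\phi=-v,
\]
and call a minimizer of $c(x,\cdot)+\phi$ over $\bar Y$ a \emph{best reply} of $x$. Optimal plans are concentrated on the pairs $(x,y)$ in which $y$ is a best reply of $x$. The following definition is that of \cite[Definition 1]{NP}, after \cite{MP}.

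\begin{definition}
The model $(c,\mu,\nu)$ satisfies the generalized nestedness condition, or briefly is \emph{nested}, if at $\nu$-almost every $y$ the function $v$ is differentiable and the sets
\begin{align*}
\partial^cv(y)&=\{x\in X: u(x)+v(y)=c(x,y)\},\\
X_=(y,Dv(y))&=\{x\in X: D_yc(x,y)=Dv(y)\}
\end{align*}
coincide.
\end{definition}

At interior points of differentiability the first set is contained in the second. Nestedness therefore asks that critical points of $c(x,\cdot)+\phi$ be best replies. When $D^2_{xy}c$ has rank $n$, the local operator of \cite{MP} is
\[
G(y,p,P)=\int_{\{x\in X:\,-D_yc(x,y)=p\}}\frac{\det(D^2_{yy}c+P)}{\sqrt{\det(D^2_{yx}c\,D^2_{xy}c)}}\,\bar\mu\,d\mathcal H^{m-n}.
\]
We put $G[\chi](y)=G(y,D\chi(y),D^2\chi(y))$. The local equation is
\begin{equation}\label{eq:local}
G[-v]=\bar\nu .
\end{equation}

\subsection{Assumptions on the data}

We consider costs of the form
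\begin{equation}\label{eq:cost}
c(x,y)=-I(x)\cdot y+h(x,y),
\end{equation}
where $\|h\|:=\|h\|_{C^8(\R^m\times\R^n)}$ is small. Using a cutoff, it is enough that $h$ be small on a fixed neighbourhood of $\bar X\times\bar Y$.

We call $Y$ \emph{uniformly convex} if there is $\kappa>0$ such that each $y\in\partial Y$ admits a unit vector $\mathbf n$ with
\begin{equation}\label{eq:Y}
\mathbf n\cdot(y'-y)\leq-\kappa|y'-y|^2\qquad\text{for all }y'\in\bar Y .
\end{equation}

\begin{definition}\label{def:adm}
The pair $(I,\mu)$ is \emph{admissible} if $I\in C^\infty(\R^m;\R^n)$, $DI$ has rank $n$ on $\bar X$, and one of the following holds.
\begin{enumerate}[(a)]
\item $\bar\mu^{1/(n-1)}$ is semiconvex on $\R^m$.
\item $I$ is affine, $X=\{\varrho>0\}$ for a smooth, uniformly concave function $\varrho$ on $\R^m$, and $\bar\mu=\varrho^\gamma\mu_0$ on $X$. Here $\mu_0$ is smooth and positive on $\R^m$, $\gamma\geq0$, and $m+2\gamma\geq3n-2$.
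\end{enumerate}
\end{definition}

For example, (a) holds if $\bar\mu=(F_+)^{n-1}$ with $F\in C^{1,1}(\R^m)$ and $X=\{F>0\}$. Uniform measures fall under (b) with $\gamma=0$.

In the rest of this section $(I,\mu)$ is admissible, $Y$ is uniformly convex and $c$ has the form \eqref{eq:cost}. We set $M=1+\max_{\bar X}|I|$.

\subsection{The local operator}

We begin by writing $G$ as a finite sum of determinants with constant shifts. The parameter $\lambda$ will be the modulus of convexity that we eventually prove for $\phi$.

\begin{lemma}\label{lem:sum}
There are $\epsilon_1,C>0$, depending only on $(I,\mu)$, with the following property. If $0<\lambda<1$ and
\begin{equation}\label{eq:small}
\|h\|\leq\epsilon_1\lambda^8,
\end{equation}
then
\begin{equation}\label{eq:sum}
G(y,p,P)=\sum_{\sigma}r_\sigma(\lambda y,p)^{n-1}\det(P+A_\sigma).
\end{equation}
The sum has $2^{n(n+1)/2}$ terms, and the $A_\sigma$ are constant symmetric matrices with $|A_\sigma|\leq C\lambda^2$. The functions $r_\sigma:\R^{2n}\to[0,C]$ are continuous and satisfy $r_\sigma\leq3r_{\sigma'}$ for all $\sigma,\sigma'$. Where they are positive, they are locally $C$-Lipschitz and locally $C$-semiconvex.
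\end{lemma}

\begin{proof}
Let $d=n(n+1)/2$, and choose vectors $e_1,\dots,e_d$ such that the $e_i\otimes e_i$ form a basis of the symmetric matrices. Write $D^2_{yy}c=\lambda^2\sum_is_i(x,y)\,e_i\otimes e_i$. The determinant is affine along rank one directions, so $\det(P+D^2_{yy}c)$ is affine in each $s_i$ separately. Interpolating from the vertices of the cube gives
\[
\det(P+D^2_{yy}c)=2^{-d}\sum_{\sigma\in\{\pm1\}^d}w_\sigma(x,y)\det(P+A_\sigma),
\]
where $w_\sigma=\prod_i(1+\sigma_is_i)$ and $A_\sigma=\lambda^2\sum_i\sigma_i\,e_i\otimes e_i$.

Set $\tilde I(x,t)=-D_yc(x,t/\lambda)$ and $w(x,t)=w_\sigma(x,t/\lambda)$. By \eqref{eq:small},
\[
\|\tilde I-I\|_{C^7}+\|w-1\|_{C^6}\leq C\epsilon_1 .
\]
For small $\epsilon_1$, Lemma \ref{lem:fibre} in the appendix now gives the asserted properties of each $r_\sigma$. The comparison $r_\sigma\le 3r_{\sigma'}$ follows from $\frac12\leq w_\sigma\leq\frac32$.
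\end{proof}

From now on we assume \eqref{eq:small}, so $G$ is continuous. Decreasing $\epsilon_1$, we also have $|D_yc|\leq M$, $|D^2_{yy}c|\leq\lambda/2$ and $\operatorname{rank}D^2_{xy}c=n$ on $\bar X\times\R^n$. In particular, $\phi$ is $M$-Lipschitz.

We say that a $C^2$ function $\chi$ is \emph{elliptic} at $y$ if $D^2\chi(y)+D^2_{yy}c(x,y)>0$ for all $x\in\bar X$. The next lemma adapts the usual passage from Alexandrov solutions to viscosity solutions. Since nestedness is not yet known, the second part needs a global support function.

\begin{lemma}\label{lem:touch}
Let $\nu$ have a density $\bar\nu\in C(\bar Y)$. Let $\chi$ be $C^2$ near $y_0$ and elliptic at $y_0$.
\begin{enumerate}[(i)]
\item If $y_0\in Y$ is a local maximum of $\phi-\chi$, then $G[\chi](y_0)\geq\bar\nu(y_0)$.
\item Let $y_0\in\bar Y$ be a local minimum of $\phi-\chi$ relative to $\bar Y$. Suppose that $y_0$ also minimizes $\phi-\chi_0$ over $\bar Y$, where $\chi_0\in C^2(\R^n)$ is elliptic throughout $\bar Y$ and $D\chi_0(y_0)=D\chi(y_0)$. Then $G[\chi](y_0)\leq\bar\nu(y_0)$.
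\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\tilde\chi$ is elliptic on an open ball. Then $c(x,\cdot)+\tilde\chi$ has at most one critical point in that ball. This point is a $C^1$ function of $x$ on the open set where it exists, with differential $-(D^2_{yy}c+D^2\tilde\chi)^{-1}D^2_{yx}c$. For Borel subsets $O$ of the ball, the co-area formula gives
\begin{equation}\label{eq:coarea}
\mu\{x: c(x,\cdot)+\tilde\chi\text{ has a critical point in }O\}=\int_OG[\tilde\chi]\,dy .
\end{equation}
Normalize $\chi(y_0)=\phi(y_0)$. Fix a small $s>0$ and a small closed ball $B$ about $y_0$, such that the extremum is global on $B\cap\bar Y$ and the functions
\[
\chi^\pm=\chi\pm s(|y-y_0|^2-\delta^2)
\]
are elliptic on $B$. Here $\delta$ is smaller than the radius of $B$. Note that $G[\chi^\pm]$ does not depend on $\delta$.

(i) We may take $B\subset Y$. The set $O=\{y\in B:\phi>\chi^+\}$ is an open neighbourhood of $y_0$ contained in $B(y_0,\delta)$. If $x$ has a best reply $y\in O$, then for $y'\in B\setminus O$,
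\[
c(x,y')+\chi^+(y')\geq c(x,y')+\phi(y')\geq c(x,y)+\phi(y)>c(x,y)+\chi^+(y).
\]
So $c(x,\cdot)+\chi^+$ attains its minimum over $B$ at a critical point in $O$. By \eqref{eq:coarea}, $\nu(O)\leq\int_OG[\chi^+]$. Divide by $|O|$, and let $\delta\to0$ and then $s\to0$.

(ii) The set $O=\{y\in B\cap\bar Y:\phi<\chi^-\}$ is a neighbourhood of $y_0$ in $\bar Y$, so $|O|>0$, and it is contained in $B(y_0,\delta)$. Suppose $c(x,\cdot)+\chi^-$ has a critical point $y\in O$. By convexity, for $y'\in(B\cap\bar Y)\setminus O$,
\[
c(x,y')+\phi(y')\geq c(x,y')+\chi^-(y')\geq c(x,y)+\chi^-(y)>c(x,y)+\phi(y).
\]
Moreover $|D_yc(x,y_0)+D\chi_0(y_0)|\leq C\delta$, with $C$ independent of $x$ and $\delta$. Hence, for $y'\in\bar Y\setminus B$ and $\delta$ small,
\[
\big[c(x,\cdot)+\phi\big]_{y_0}^{y'}\geq\big[c(x,\cdot)+\chi_0\big]_{y_0}^{y'}\geq C^{-1}|y'-y_0|^2-C\delta>0 .
\]
Thus every best reply of $x$ lies in $O$, and $\nu(O)\geq\int_OG[\chi^-]$. We conclude as in (i).
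\end{proof}

\subsection{A convexity property}

For $\beta\geq1$, let $b\in C_c^\infty(\R^n)$ equal $e^{\beta|y|^2/2}$ within distance $1$ of $Y$. Define
\[
a(\xi)=\sqrt{1+|\xi|^2},\qquad g(\xi,y)=\xi\cdot y+\lambda a(\xi)b(y),\qquad \xi,y\in\R^n .
\]
Our aim is to show that $\phi$ is a supremum of functions $g(\xi,\cdot)+\text{const}$.

We choose $\beta$ first, and then take $\lambda$ small. \emph{In this subsection, constants $C$ and those implicit in $O(\cdot)$ may depend on $\beta$ and on the fixed data, but not on $\lambda$ or $h$.}

Since $|Da|\leq1$, for small $\lambda$ the maps $\xi\mapsto g_y(\xi,y)$ and
\[
y\mapsto\eta_\xi(y):=g_\xi(\xi,y)=y+\lambda b(y)Da(\xi)
\]
are diffeomorphisms of $\R^n$. Put $J=J(\xi,y)=D\eta_\xi(y)$. For $y\in\bar Y$ we have $g_{yy}\geq\lambda\id$, so $g(\xi,\cdot)$ is elliptic on $\bar Y$. Consequently
\[
\G(\xi,y,Q):=G\big(y,\,g_y,\,g_{yy}+J^TQJ\big),\qquad y\in\bar Y,\quad Q\geq0,
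\]
is nondecreasing in $Q$. It is also continuous.

\begin{lemma}\label{lem:domain}
If $\lambda$ is small, then $\eta_\xi(\bar Y)$ is convex for every $\xi$.
\end{lemma}

\begin{proof}
Let $y_0,y_1\in\bar Y$ and $y_t=(1-t)y_0+ty_1$. Averaging \eqref{eq:Y} over $y'=y_0,y_1$ gives
\[
\dist(y_t,\partial Y)\geq\kappa t(1-t)|y_1-y_0|^2 .
\]
The curve $y(t)=\eta_\xi^{-1}\big((1-t)\eta_\xi(y_0)+t\eta_\xi(y_1)\big)$ has the same endpoints as $y_t$, and $|y''|\leq C\lambda|y_1-y_0|^2$. Therefore $|y(t)-y_t|\leq C\lambda t(1-t)|y_1-y_0|^2$, and $y(t)\in\bar Y$ once $C\lambda<\kappa$.
\end{proof}

\begin{lemma}\label{lem:b}
Let $\dist(y,Y)<1$ and $|e|=1$. Set $P(t)=D^2b(y+te)$ and $\mathcal R=P''-P'P^{-1}P'$. Then, at $t=0$,
\[
\mathcal R\geq\id,\qquad \frac{\mathcal Re\cdot e}{Pe\cdot e}\geq\frac{\beta}{2\sqrt{1+\beta|y|^2}} .
\]
\end{lemma}

\begin{proof}
Let $z=\sqrt\beta\,y$, so that $P=\beta b\,(\id+z\otimes z)$. For $w\in\R^n$ put $s_1=e\cdot w$, $s_2=(z\cdot e)(z\cdot w)$ and $w^*=(z\cdot e)w+(z\cdot w)e$. Differentiation gives
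\begin{align*}
P'w&=\beta^{3/2}b\,\big[(\id+z\otimes z)w^*+(s_1-s_2)z\big],\\
P''w\cdot w&=\beta^2b\,\big[|w^*|^2+|w|^2+2s_1^2+2s_1s_2+s_2^2\big].
\end{align*}
Since $w^*\cdot z=2s_2$, we obtain
\[
\mathcal Rw\cdot w=\beta^2b\Big[|w|^2+s_1^2+\frac{(s_1-s_2)^2}{1+|z|^2}\Big].
\]
This proves the first claim. For $w=e$ we have $s_1=1$, $s_2\geq0$ and $Pe\cdot e=\beta b(1+s_2)$. The last bracket is then at least
\[
1+\frac{2|1-s_2|}{\sqrt{1+|z|^2}}\geq\frac{1+s_2}{2\sqrt{1+|z|^2}} .\qedhere
\]
\end{proof}

The next proposition says that the inequality $\G\leq e^\omega$ defines a convex set in the variables dual to $g$, provided $y$ moves only in directions annihilated by $Q$.

\begin{proposition}\label{prop:convex}
Given $R,L_1\geq1$, there is $\beta\geq1$ such that the following holds for all $\lambda$ below a threshold depending only on $I,\mu,Y,R,L_1$.

Let $|\xi|\leq R$ and $\eta_0\in\R^n$. Let $\omega:\bar Y\to[-L_1,\infty)$ be $L_1$-Lipschitz and $L_1$-semiconcave. Let $E$ be an $n\times k$ matrix with orthonormal columns, where $0\leq k\leq n-1$. Denote by $\mathcal S$ the set of pairs
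\[
\big(\eta_\xi(y),\;N+E^Tg_{\xi\xi}(\xi,y)E\big)
\]
such that $y\in\bar Y$, $E^T(\eta_\xi(y)-\eta_0)=0$, $N\geq0$ is a symmetric $k\times k$ matrix, and
\begin{equation}\label{eq:S}
\G\big(\xi,y,E(N+\delta\id)^{-1}E^T\big)\leq e^{\omega(y)}\qquad\text{for all }\delta>0 .
\end{equation}
Then $\mathcal S$ is closed and convex. (If $k=0$, the last argument of $\G$ is $0$.)
\end{proposition}

\begin{proof}
Closedness follows from the continuity of $\G$. With $R_Y=1+\max_{\bar Y}|y|$, fix $\beta$ such that
\begin{equation}\label{eq:beta}
\frac{\beta}{8\sqrt{1+\beta R_Y^2}}\geq2L_1+1 .
\end{equation}

\emph{Step 1: reduction to a maximum principle.}
Let $(\eta(t),\hat N(t))$ be a segment with endpoints in $\mathcal S$. The case of constant $\eta(t)$ is treated at the end. Otherwise, parametrize so that $\eta'=e$ is a unit vector; then $E^Te=0$. By Lemma \ref{lem:domain}, $y(t)=\eta_\xi^{-1}(\eta(t))$ lies in $\bar Y$. The functions $y(t)-\eta(t)$ and $J-\id$ are $O(\lambda)$, together with their first two derivatives in $t$.

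Fix $\delta>0$ and set
\[
N(t)=\hat N(t)-\lambda b(y(t))\,E^TD^2a(\xi)E+\delta\id,\qquad Q(t)=EN(t)^{-1}E^T .
\]
Since $(b\circ y)''\geq\frac12$ and $D^2a(\xi)\geq C^{-1}\id$,
\begin{equation}\label{eq:Nconc}
N''\leq-C^{-1}\lambda\id .
\end{equation}
In particular $N\geq\delta\id$ on the whole segment, because this holds at the endpoints. It remains to prove that
\[
\Theta(t):=e^{-\omega(y(t))}\,\G(\xi,y(t),Q(t))\leq1 .
\]
This too holds at the endpoints. Suppose that $\Theta$ has an interior maximum at $t_0$ with $\Theta(t_0)>1$.

By \eqref{eq:sum}, $\Theta=\sum_\sigma\Theta_\sigma$, where
\begin{gather*}
\Theta_\sigma=e^{-\omega}(\det J)^2\,r_\sigma^{n-1}\det S_\sigma,\\
S_\sigma=B_\sigma+Q,\qquad B_\sigma=J^{-T}(g_{yy}+A_\sigma)J^{-1}.
\end{gather*}
We have
\begin{equation}\label{eq:B}
B_\sigma(t)=\lambda a(\xi)\,D^2b(\eta(t))+O(\lambda^2),
\end{equation}
and this expansion may be differentiated twice in $t$. In particular $C^{-1}\lambda\id\leq B_\sigma\leq C\lambda\id$.

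The $r_\sigma$ are evaluated along the curve $(\lambda y(t),g_y(\xi,y(t)))$, whose first two derivatives are $O(\lambda)$. At $t_0$ they are all positive, and comparable to $r:=\max_\sigma r_\sigma(t_0)$. By semiconvexity, we can replace each $r_\sigma$ near $t_0$ by a smooth function of $t$ touching it from below at $t_0$. Likewise we replace $\omega(y(t))$ by a smooth function touching it from above. This decreases $\Theta$ and preserves $\Theta(t_0)$, so $t_0$ remains a local maximum. The replacements can be chosen with
\begin{equation}\label{eq:rw}
|r_\sigma'|\leq C\lambda,\qquad r_\sigma''\geq-C\lambda,\qquad|\omega'|\leq2L_1,\qquad\omega''\leq2L_1
\end{equation}
at $t_0$. All quantities below are evaluated at $t_0$.

Let $q$ be the largest eigenvalue of $Q$. Since $Qe=0$, we have
\[
1<\Theta\leq Cr^{n-1}\lambda\,(q+C\lambda)^{n-1}.
\]
As $r\leq C$, it follows for small $\lambda$ that
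\begin{equation}\label{eq:q}
q\geq1,\qquad C^{-1}\leq\frac1r\leq C\lambda^{1/(n-1)}q .
\end{equation}
In particular $k\geq1$.

\emph{Step 2: the second derivative of the determinant.}
We drop the index $\sigma$ for the moment. Put $Z=EN^{-1}N'N^{-1}N'N^{-1}E^T$. By \eqref{eq:Nconc}, $Q''\geq2Z+C^{-1}\lambda Q^2$. The block matrices
\[
\begin{pmatrix}Q&Q'\\Q'&Z\end{pmatrix},\qquad\begin{pmatrix}B&B'\\B'&B'B^{-1}B'\end{pmatrix}
\]
are positive semidefinite. Indeed, their quadratic forms at $(w_1,w_2)$ are
\[
|N^{-1/2}(E^Tw_1-N'N^{-1}E^Tw_2)|^2\quad\text{and}\quad|B^{-1/2}(Bw_1+B'w_2)|^2 .
\]
Taking the Schur complement of their sum gives $S'S^{-1}S'\leq Z+B'B^{-1}B'$. Since $(\log\det S)''=\tr\big(S^{-1}(S''-S'S^{-1}S')\big)$, we get
\begin{equation}\label{eq:logdet}
\begin{split}
(\log\det S)''\geq{}&\tr\big(S^{-1}(B''-B'B^{-1}B')\big)\\
&+\tr(S^{-1}Z)+C^{-1}\lambda\tr(S^{-1}Q^2).
\end{split}
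\end{equation}

Consider the first term on the right. By \eqref{eq:B} and Lemma \ref{lem:b}, applied at $\eta(t_0)$, we have $B''-B'B^{-1}B'\geq\frac12\lambda a\mathcal R>0$ and $B\leq2\lambda aP$. The Cauchy--Schwarz inequality gives $S^{-1}\geq e\otimes e/(Se\cdot e)$, and $Se\cdot e=Be\cdot e$. So the first term is at least $\mathcal Re\cdot e/(4Pe\cdot e)$, which is at least $2L_1+1$ by \eqref{eq:beta}.

The third term is at least $C^{-1}\lambda q^2/(q+C\lambda)$, and hence at least $C^{-1}\lambda q$.

For the second term, evaluate the first block form at $w_1=-S^{-1}Q'w_2$ and use $Q=S-B$. This gives
\[
Z\geq Q'S^{-1}Q'+Q'S^{-1}BS^{-1}Q' .
\]
Define
\[
\tau_\sigma=\tr(S_\sigma^{-1}Q'),\qquad\mathcal E_\sigma=\tr(S_\sigma^{-1}Q'S_\sigma^{-1}B_\sigma S_\sigma^{-1}Q').
\]
The symmetric matrix $S_\sigma^{-1/2}Q'S_\sigma^{-1/2}$ has rank at most $n-1$, so
\[
\tr(S_\sigma^{-1}Z)\geq\frac{\tau_\sigma^2}{n-1}+\mathcal E_\sigma .
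\]

The remainder $\mathcal E_\sigma$ controls the differences between the $\tau_\sigma$. From $S_\sigma\geq B_\sigma\geq C^{-1}\lambda\id$ we get $\mathcal E_\sigma\geq C^{-1}\lambda^2|S_\sigma^{-1}Q'S_\sigma^{-1}|^2$. Also $B_{\sigma'}-B_\sigma=O(\lambda^2)$, and so $S_{\sigma'}^{-1}S_\sigma=\id+O(\lambda)$. Therefore
\begin{equation}\label{eq:tau}
|\tau_\sigma-\tau_{\sigma'}|=\big|\tr\big((B_{\sigma'}-B_\sigma)\,S_{\sigma'}^{-1}Q'S_\sigma^{-1}\big)\big|\leq C\lambda\sqrt{\mathcal E_\sigma}.
\end{equation}

\emph{Step 3: summation over $\sigma$.}
Write
\[
\zeta_\sigma:=(\log\Theta_\sigma)'=l_\sigma+\tau_\sigma+o_\sigma,\qquad l_\sigma=(n-1)\,r_\sigma'/r_\sigma,
\]
where $o_\sigma=\tr(S_\sigma^{-1}B_\sigma')+2(\log\det J)'-\omega'$. Then $|l_\sigma|\leq C\lambda/r$ and $|o_\sigma|\leq C$.

In $(\log\Theta_\sigma)''$, the first term of \eqref{eq:logdet} absorbs $-\omega''$ and $2(\log\det J)''=O(\lambda)$. So Step 2 and \eqref{eq:rw} give
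\[
(\log\Theta_\sigma)''\geq\frac{\tau_\sigma^2-l_\sigma^2}{n-1}+\mathcal E_\sigma+C^{-1}\lambda q-\frac{C\lambda}{r}.
\]
Furthermore $l_\sigma^2\leq(\zeta_\sigma-\tau_\sigma)^2+C\lambda/r$. By \eqref{eq:q}, the errors $C\lambda/r$ are absorbed by $C^{-1}\lambda q$ when $\lambda$ is small. Hence
\[
\frac{\Theta_\sigma''}{\Theta_\sigma}=(\log\Theta_\sigma)''+\zeta_\sigma^2\geq\frac{n-2}{n-1}\zeta_\sigma^2+\frac{2}{n-1}\zeta_\sigma\tau_\sigma+\mathcal E_\sigma+C^{-1}\lambda q .
\]
Let $\pi_\sigma=\Theta_\sigma/\Theta$ and $\bar\tau=\sum\pi_\sigma\tau_\sigma$. At the maximum we have $\sum\pi_\sigma\zeta_\sigma=0$ and $\Theta''\leq0$. Thus
\begin{equation}\label{eq:final}
0\geq C^{-1}\lambda q+\sum_\sigma\pi_\sigma\Big[\frac{n-2}{n-1}\zeta_\sigma^2+\frac2{n-1}\zeta_\sigma(\tau_\sigma-\bar\tau)+\mathcal E_\sigma\Big].
\end{equation}

If $n\geq3$, then \eqref{eq:tau} makes every bracket nonnegative for small $\lambda$. This is a contradiction.

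If $n=2$, then $E$ is a unit vector and $Q=q\,EE^T$. The Sherman--Morrison formula gives
\[
\tau_\sigma=\frac{q'}{q+\beta_\sigma},\qquad0<\beta_\sigma:=\frac1{E^TB_\sigma^{-1}E}\leq C\lambda .
\]
Hence $|\tau_\sigma-\bar\tau|\leq C\lambda|\bar\tau|/q$. By \eqref{eq:q}, $|l_\sigma+o_\sigma|\leq C\lambda q$. Since $\sum\pi_\sigma\zeta_\sigma=0$, this gives $|\bar\tau|\leq C\lambda q$. It follows that $|\tau_\sigma-\bar\tau|\leq C\lambda^2$ and $|\zeta_\sigma|\leq C\lambda q$. Now \eqref{eq:final} yields $0\geq C^{-1}\lambda q-C\lambda^3q$, which is again false for small $\lambda$.

Finally, suppose that $\eta(t)$ is constant. Then $y$, $J$, $r_\sigma$ and $B_\sigma$ are constant and $N''=0$. The computation leading to \eqref{eq:logdet} gives $(\log\det S_\sigma)''\geq\tr(S_\sigma^{-1}Z)\geq0$ for all $t$. So $\Theta$ is convex, and $\Theta\leq1$.
\end{proof}

\subsection{A criterion for generalized nestedness}

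We let the target density depend on the potential. In this way prescribed targets and minimizers of \eqref{eq:J} are treated together.

\begin{theorem}\label{thm:criterion}
Let $m>n\geq2$, let $(I,\mu)$ be admissible, let $Y$ be uniformly convex, and let $L>0$. There are $\epsilon_0,\lambda>0$, depending only on these data, with the following property. Suppose that $c$ has the form \eqref{eq:cost} with $\|h\|\leq\epsilon_0$. Suppose also that $\nu=\bar\nu\,dy\in\PP(\bar Y)$ and its potential $v$ satisfy
\begin{equation}\label{eq:Psi}
\log\bar\nu(y)=\Psi(y,-v(y)),\qquad y\in\bar Y,
\end{equation}
where $\Psi:\bar Y\times\R\to\R$ is $L$-Lipschitz, $L$-semiconcave, and nondecreasing in its last variable. Then:
\begin{enumerate}
\item $y\mapsto c(x,y)-v(y)-\frac\lambda4|y|^2$ is convex on $\bar Y$ for every $x\in\bar X$;
\item $(c,\mu,\nu)$ is nested, and \eqref{eq:local} holds almost everywhere in $Y$;
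\item every $x\in\bar X$ has a unique best reply $T(x)$, and the optimal map $T$ is Lipschitz on $\bar X$, with a constant depending only on $I,\mu,Y,L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=2+2M$. In Step 5 we specify a constant $L_1$ which depends only on $L$, $M$ and $Y$. Take $\beta$ from Proposition \ref{prop:convex}, then $\lambda$ small, and then $\epsilon_0=\epsilon_1\lambda^8$. Define
\[
U(\xi)=\max_{y\in\bar Y}\,[g(\xi,y)-\phi(y)],\qquad\psi(y)=\sup_{\xi\in\R^n}\,[g(\xi,y)-U(\xi)],
\]
and let $K(\xi)\subset\bar Y$ be the set on which the first maximum is attained. The function $U$ is convex and Lipschitz, and $K$ has closed graph. The function $\psi$ is lower semicontinuous, and $\psi\leq\phi$ on $\bar Y$.

We claim that $\psi=\phi$. If not, $\phi-\psi$ attains a positive maximum at some $y_0\in\bar Y$. Steps 1 to 5 derive a contradiction from this.

\emph{Step 1: $y_0$ is an interior point.}
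Let $\xi(y,p)$ be the solution of $g_y(\xi,y)=p$, and set $\hat a(y,p)=a(\xi(y,p))$. Thus $\xi=p-\lambda\hat a\,Db(y)$. If $\lambda|Db|\leq\frac12$, then
\begin{equation}\label{eq:ahat}
\begin{gathered}
|\xi|\leq\hat a\leq2+2|p|,\\
(1+\lambda Da\cdot Db)\,D^2_{pp}\hat a=(D_p\xi)^TD^2a\,D_p\xi>0 .
\end{gathered}
\end{equation}
For $y,y'\in\bar Y$ and $\xi=\xi(y,p)$ we have
\begin{equation}\label{eq:diff}
g(\xi,y')-g(\xi,y)=p\cdot(y'-y)+\lambda\hat a(y,p)\,\Delta(y',y),
\end{equation}
where $\Delta(y',y)=b(y')-b(y)-Db(y)\cdot(y'-y)$ lies between $\frac12|y'-y|^2$ and $C_\beta|y'-y|^2$. It follows that
\[
H(y,p):=U(\xi(y,p))-g(\xi(y,p),y)
\]
is convex in $p$. Moreover $\psi(y)=-\inf_pH(y,p)$.

Let $y\in\partial Y$, and take $p=s\mathbf n$ with $s\geq1$ and $\mathbf n$ as in \eqref{eq:Y}. If $8C_\beta\lambda\leq\kappa$, then
\[
H(y,s\mathbf n)\leq\max_{y'\in\bar Y}\Big[-\frac{\kappa s}2|y'-y|^2-\phi(y')\Big]\longrightarrow-\phi(y)\qquad\text{as }s\to\infty .
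\]
So $\psi=\phi$ on $\partial Y$, and $y_0\in Y$.

By \eqref{eq:diff}, $H(y_0,p)\geq|p|\dist(y_0,\partial Y)-\max\phi$. Hence $H(y_0,\cdot)$ has a minimizer $p_0$. Put
\[
\xi_0=\xi(y_0,p_0),\qquad\eta_0=\eta_{\xi_0}(y_0),\qquad d_0=\dist(y_0,K(\xi_0)).
\]
We have $d_0>0$, because $g(\xi_0,y_0)-U(\xi_0)=\psi(y_0)<\phi(y_0)$.

\emph{Step 2: an inequality at $y_0$.}
Let $\vartheta$ be a smooth probability density which is positive exactly on the open unit ball. Set $U_\ve(\xi)=\int U(\xi+\ve z)\vartheta(z)\,dz$, and define $H_\ve$ like $H$, with $U_\ve$ in place of $U$.

For $\xi$ near $\xi_0$, the maximum defining $U(\xi)$ can be restricted to the compact set $\{y'\in\bar Y:|y'-y_0|\geq d_0/2\}$. For $y'$ in this set, consider
\[
p\mapsto g(\xi(y,p)+\zeta,y')-g(\xi(y,p),y).
\]
By \eqref{eq:ahat}, \eqref{eq:diff} and continuity, its Hessian is uniformly positive definite for $(y,p,\zeta)$ near $(y_0,p_0,0)$. Now subtract $\phi(y')$, maximize in $y'$ and average in $\zeta$. We find closed balls $\mathcal B_1\subset Y$ and $\mathcal B_2$, centered at $y_0$ and $p_0$, such that $H_\ve(y,\cdot)$ is uniformly convex on $\mathcal B_2$, uniformly in $y\in\mathcal B_1$ and in small $\ve\geq0$.

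The minimizer of $H_\ve(y,\cdot)$ over $\mathcal B_2$ is therefore unique, and it tends to $p_0$ as $(y,\ve)\to(y_0,0)$. After shrinking $\mathcal B_1$, it is interior to $\mathcal B_2$ for all small $\ve$. Set
\[
\psi_\ve(y)=-\min_{p\in\mathcal B_2}H_\ve(y,p),\qquad y\in\mathcal B_1 .
\]
Since $H(y,\cdot)$ is convex on $\R^n$, we have $\psi_0=\psi$. Thus $\psi_\ve\to\psi$ uniformly on $\mathcal B_1$.

For $\ve>0$, the implicit function theorem shows that $\psi_\ve$ is smooth. At the point $\xi$ corresponding to the minimizer, $DU_\ve(\xi)=g_\xi(\xi,y)$. The matrix $N_\ve=D^2U_\ve(\xi)-g_{\xi\xi}(\xi,y)$ is positive definite, uniformly in $\ve$, because $D^2_{pp}H_\ve=(D_p\xi)^TN_\ve D_p\xi$ there. Differentiating in $y$ gives
\[
D\psi_\ve=g_y,\qquad D^2\psi_\ve=g_{yy}+J^TN_\ve^{-1}J .
\]

Let $y_\ve$ maximize $\phi-\psi_\ve-|y-y_0|^4$ over $\mathcal B_1$, and from now on let $\xi_\ve$ and $N_\ve$ correspond to $y_\ve$. Then $y_\ve\to y_0$ and $\xi_\ve\to\xi_0$. Pass to a sequence $\ve\to0$ along which the eigenvalues of $N_\ve$ converge in $(0,\infty]$ and an orthonormal eigenbasis converges. Let $k$ be the number of finite limits, and let $E_\ve$ be the $n\times k$ matrix of the corresponding eigenvectors. Then
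\[
E_\ve\to E,\qquad E_\ve^TN_\ve E_\ve\to N_0>0,\qquad N_\ve^{-1}\to EN_0^{-1}E^T .
\]
Apply Lemma \ref{lem:touch}(i) at $y_\ve$ with $\chi=\psi_\ve+|y-y_0|^4$, and pass to the limit:
\begin{equation}\label{eq:lower}
\bar\nu(y_0)\leq\G(\xi_0,y_0,EN_0^{-1}E^T).
\end{equation}
In particular the right side is positive, so $p_0\in-D_yc(X,y_0)$. Hence $|p_0|\leq M$, and $|\xi_0|\leq R$ by \eqref{eq:ahat}.

\emph{Step 3: an inequality at contact points.}
By Alexandrov's theorem, $U$ has a second order expansion at almost every $\xi$. Fix such a $\xi$ and let $y\in K(\xi)$. Since $U-g(\cdot,y)$ is minimal at $\xi$,
\[
DU(\xi)=\eta_\xi(y),\qquad N:=D^2U(\xi)-g_{\xi\xi}(\xi,y)\geq0 .
\]
Let $\delta>0$. For $y+w\in\bar Y$, use the inequality $\phi(y+w)\geq g(\xi+\zeta,y+w)-U(\xi+\zeta)$ with $\zeta=(N+\delta\id)^{-1}Jw$. It gives
\[
\phi(y+w)\geq\phi(y)+g_y\cdot w+\tfrac12\big(g_{yy}+J^T(N+\delta\id)^{-1}J\big)w\cdot w+\tfrac\delta2|\zeta|^2+o(|w|^2).
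\]
The sum of the last two terms is nonnegative for small $w$. Lemma \ref{lem:touch}(ii), with $\chi_0=g(\xi,\cdot)$, therefore gives $\G(\xi,y,(N+\delta\id)^{-1})\leq\bar\nu(y)$.

For any $A>0$ we have $A^{-1}\geq E_\ve(E_\ve^TAE_\ve)^{-1}E_\ve^T$. To see this, restrict $z$ to the range of $E_\ve$ in the formula $A^{-1}w\cdot w=\max_z(2w\cdot z-Az\cdot z)$. By the monotonicity of $\G$,
\begin{equation}\label{eq:upper}
\G\big(\xi,y,E_\ve(E_\ve^TNE_\ve+\delta\id)^{-1}E_\ve^T\big)\leq\bar\nu(y).
\end{equation}

\emph{Step 4: averaging over contact points.}
Let $\pi_\ve$ be the image of $\vartheta(z)\,dz$ under the almost everywhere defined map
\[
z\mapsto\big(DU,\;E_\ve^TD^2U\,E_\ve\big)(\xi_\ve+\ve z).
\]
The first component is bounded, and its mean is $DU_\ve(\xi_\ve)=\eta_{\xi_\ve}(y_\ve)$, which tends to $\eta_0$. The second component is positive semidefinite. Its mean is at most $E_\ve^TD^2U_\ve(\xi_\ve)E_\ve$, because the singular part of the Hessian of a convex function is nonnegative, and this bound converges. So the $\pi_\ve$ are tight. A subsequence converges to a probability measure $\pi$ whose barycenter $(\eta_0,\hat N)$ satisfies
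\begin{equation}\label{eq:bary}
\hat N\leq N_0+E^Tg_{\xi\xi}(\xi_0,y_0)E .
\end{equation}

Each point of the support of $\pi$ is a limit of values of the above maps at points covered by Step 3. Passing to the limit in \eqref{eq:upper}, we see that it has the form $\big(\eta_{\xi_0}(y),N+E^Tg_{\xi\xi}(\xi_0,y)E\big)$, where $y\in K(\xi_0)$, $N\geq0$ is now a $k\times k$ matrix, and
\begin{equation}\label{eq:support}
\G\big(\xi_0,y,E(N+\delta\id)^{-1}E^T\big)\leq\bar\nu(y)\qquad\text{for all }\delta>0 .
\end{equation}

We next show that the first component $\eta$ satisfies
\begin{equation}\label{eq:flat}
E^T(\eta-\eta_0)=0\qquad\text{on the support of }\pi .
\end{equation}
The functions $U^\ve(z)=\big(U(\xi_\ve+\ve z)-U(\xi_\ve)\big)/\ve$ are convex and uniformly Lipschitz. Along a subsequence they converge locally uniformly to a convex function $U^0$, and $DU^\ve\to DU^0$ almost everywhere. So the first marginal of $\pi$ is the image of $\vartheta\,dz$ under $DU^0$. The distributional Hessians satisfy
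\[
E_\ve^T\Big(\int\vartheta\,dD^2U^\ve\Big)E_\ve=\ve\,E_\ve^TD^2U_\ve(\xi_\ve)E_\ve\longrightarrow0 .
\]
Hence $E^TD^2U^0E=0$ on the unit ball. Since $D^2U^0$ is a positive semidefinite matrix of measures, $E^TD^2U^0=0$ there as well. So $E^TDU^0$ is constant on the unit ball. Its mean is $E^T\eta_0$, which proves \eqref{eq:flat}.

If $k=n$, then \eqref{eq:flat} would give $\eta_{\xi_0}(y)=\eta_0$ for some $y\in K(\xi_0)$, and so $y_0\in K(\xi_0)$. As $d_0>0$, we conclude that $k\leq n-1$.

\emph{Step 5: the contradiction.}
Let $\chi_0=g(\xi_0,\cdot)-U(\xi_0)$ and
\[
\omega(y)=\Psi(y,\chi_0(y))+|y-y_0|^2-d_0^2 .
\]
We have $\chi_0\leq\phi$, with equality on $K(\xi_0)$. By \eqref{eq:Psi} and the monotonicity of $\Psi$,
\begin{equation}\label{eq:omega}
\omega\geq\log\bar\nu\ \text{ on }K(\xi_0),\qquad\omega(y_0)<\log\bar\nu(y_0).
\end{equation}
Since $|\xi_0|\leq R$, for small $\lambda$ we have $|D\chi_0|\leq R+1$ and $0\leq D^2\chi_0\leq\id$ on $\bar Y$. Also $\log\bar\nu$ is $L(1+M)$-Lipschitz and takes the value $-\log|Y|$ somewhere. It follows that $\omega$ is $L_1$-Lipschitz, $L_1$-semiconcave and at least $-L_1$, for a constant $L_1$ depending only on $L$, $M$ and $Y$. This is the constant announced at the start of the proof.

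Let $\mathcal S$ be the set of Proposition \ref{prop:convex} associated with $\xi_0,\eta_0,\omega$ and $E$. By \eqref{eq:support}, \eqref{eq:flat} and \eqref{eq:omega}, $\pi$ is supported in $\mathcal S$. Since $\mathcal S$ is closed and convex, it contains the barycenter $(\eta_0,\hat N)$. By \eqref{eq:S}, \eqref{eq:bary} and the monotonicity of $\G$, letting $\delta\to0$,
\[
\G(\xi_0,y_0,EN_0^{-1}E^T)\leq e^{\omega(y_0)}<\bar\nu(y_0).
\]
This contradicts \eqref{eq:lower}. Hence $\psi=\phi$.

\emph{Step 6: conclusion.}
Each function $g(\xi,\cdot)-\frac\lambda2|\cdot|^2$ is convex on $\bar Y$, and therefore so is $\phi-\frac\lambda2|\cdot|^2$. Since $|D^2_{yy}c|\leq\lambda/2$, the first assertion follows.

A critical point of the convex function $c(x,\cdot)-v$ is a global minimum. So $X_=(y,Dv(y))=\partial^cv(y)$ at every $y\in Y$ where $v$ is differentiable, and the model is nested. Now let $y_1\in Y$ be a point at which $\phi$ has a second order expansion. Apply both parts of Lemma \ref{lem:touch}, taking for $\chi$ the Taylor polynomial plus or minus $s|y-y_1|^2$, and $\chi_0=D\phi(y_1)\cdot y+\frac\lambda2|y-y_1|^2$. Letting $s\to0$ gives \eqref{eq:local} at $y_1$.

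Finally, uniform convexity makes best replies unique. For $y=T(x)$ and $y'=T(x')$ it gives
\[
\tfrac\lambda2|y-y'|^2\leq c(x,y')-c(x,y)+c(x',y)-c(x',y')\leq C|x-x'|\,|y-y'|,
\]
where $C$ bounds $D^2_{xy}c$ over the convex hull of $\bar X\times\bar Y$. So $T$ is Lipschitz.
\end{proof}

Taking $\Psi$ independent of its last variable, we see that the theorem applies to every prescribed target for which $\log\bar\nu$ is Lipschitz and semiconcave.

\section{Variational problems with congestion}\label{sec:var}

We now return to \eqref{eq:J}. We assume that
\begin{equation}\label{eq:f}
\begin{gathered}
f\in C([0,\infty))\cap C^3((0,\infty)),\qquad f''>0,\\
f'(0^+)=-\infty,\qquad f'(+\infty)=+\infty .
\end{gathered}
\end{equation}
These are the conditions of \cite[Section 3.1]{NP}, with $C^3$ smoothness and $f''>0$ added. They hold for the entropy $f(s)=s\log s$. The congestion term is $+\infty$ on measures which are not absolutely continuous. We also assume that
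\begin{equation}\label{eq:VW}
\begin{gathered}
W\text{ is symmetric, and }V\text{ and }W(\cdot,z)\text{ are Lipschitz}\\
\text{and semiconvex on }\bar Y,\text{ uniformly in }z\in\bar Y .
\end{gathered}
\end{equation}
Minimizers exist by lower semicontinuity, but they need not be unique.

\subsection{The density of a minimizer}

The following optimality condition is known; see \cite{BC} and the proof of \cite[Proposition 8]{NP}. We include a short proof under our hypotheses.

\begin{proposition}\label{prop:opt}
Assume \eqref{eq:f} and \eqref{eq:VW}, and let $c$ be a $C^2$ cost with $|D_yc|\leq M$ on $\bar X\times\bar Y$. Let $\nu$ minimize \eqref{eq:J}, and set $F=V+\int W(\cdot,z)\,d\nu(z)$. Then, for a suitable choice of the additive constant in $v$,
\begin{equation}\label{eq:opt}
\bar\nu=(f')^{-1}(-v-F)\qquad\text{on }\bar Y,
\end{equation}
and
\begin{equation}\label{eq:range}
\big|-v-F-f'(1/|Y|)\big|\leq(M+\operatorname{Lip}F)\operatorname{diam}Y .
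\end{equation}
\end{proposition}

\begin{proof}
Compare $\nu$ with $(1-s)\nu+s\nu_1$ and let $s\to0$. This shows that $\nu$ minimizes the convex functional
\[
\mathcal J_F(\nu_1)=\T_c(\mu,\nu_1)+\int f(\bar\nu_1)\,dy+\int F\,d\nu_1 .
\]
By duality, $\mathcal J_F(\nu_1)=\max_\phi\mathcal L(\nu_1,\phi)$, where
\[
\mathcal L(\nu_1,\phi)=\int\min_{y\in\bar Y}\,[c(x,y)+\phi(y)]\,d\mu(x)+\int(F-\phi)\,d\nu_1+\int f(\bar\nu_1)\,dy .
\]
Here $\phi$ ranges over the compact convex set of $M$-Lipschitz functions vanishing at a fixed point, and $\nu_1$ over the measures of finite energy. The function $\mathcal L$ is concave and continuous in $\phi$, and convex and lower semicontinuous in $\nu_1$. The minimax theorem gives $\phi$ such that
\[
\mathcal J_F(\nu)=\inf_{\nu_1}\mathcal L(\nu_1,\phi)\leq\mathcal L(\nu,\phi)\leq\mathcal J_F(\nu).
\]
Thus $\nu$ minimizes $\mathcal L(\cdot,\phi)$. By the strict convexity of $f$, this means that $\bar\nu=(f')^{-1}(\phi-F+C)$, where $C$ is fixed by the total mass. In particular, $\bar\nu$ is positive and continuous.

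The same chain of inequalities shows that $u=\min_y(c+\phi)$ and $-\phi$ solve the dual of \eqref{eq:OT}. So $-\phi=\min_x(c-u)$ holds $\nu$-almost everywhere, and hence everywhere. This proves \eqref{eq:opt}. Finally, $\bar\nu$ equals $1/|Y|$ at some point, which gives \eqref{eq:range}.
\end{proof}

\subsection{Minimizing congestion with a multidimensional target}

\begin{theorem}\label{thm:main}
Let $m>n\geq2$, let $(I,\mu)$ be admissible and let $Y$ be uniformly convex. Assume \eqref{eq:f} and \eqref{eq:VW}. There are $\epsilon_0,\lambda>0$, depending only on $I,\mu,Y,f,V$ and $W$, such that if
\[
\|c+I(x)\cdot y\|_{C^8}\leq\epsilon_0,
\]
then the following hold for every minimizer $\nu$ of \eqref{eq:J}.
\begin{enumerate}
\item $(c,\mu,\nu)$ satisfies the generalized nestedness condition.
\item $D^2_{yy}c(x,\cdot)-D^2v\geq\frac\lambda2\id$ on $Y$ in the sense of distributions, for every $x\in\bar X$.
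\item With $v$ normalized as in \eqref{eq:opt}, almost everywhere in $Y$,
\[
G(y,-Dv,-D^2v)=(f')^{-1}\Big(-v-V-\int W(\cdot,z)\,d\nu(z)\Big).
\]
\item The optimal map from $\mu$ to $\nu$ is Lipschitz on $\bar X$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Lambda=\log\circ(f')^{-1}$ is increasing and $C^2$ on $\R$. By \eqref{eq:range}, the values of $-v-F$ lie in a compact interval which depends only on the listed data. Outside this interval, replace $\Lambda$ by its tangent lines at the endpoints. The resulting function $\tilde\Lambda$ is increasing, Lipschitz and semiconcave.

The function $F$ is Lipschitz and semiconvex, with constants independent of $\nu$. Hence $\Psi(y,s)=\tilde\Lambda(s-F(y))$ is increasing in $s$, and it is $L$-Lipschitz and $L$-semiconcave with $L$ depending only on the listed data. By \eqref{eq:opt}, it satisfies \eqref{eq:Psi}. Theorem \ref{thm:criterion} now applies.
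\end{proof}

Adding a smooth function of $x$ to the cost changes neither the minimizers nor their nestedness, and a smooth function of $y$ can be moved from the cost into $V$. So the theorem also applies to costs near $\frac12|I(x)-y|^2$. On a small target, every smooth cost is close to index form after rescaling, which gives the following consequence.

\begin{corollary}\label{cor:small}
Let $m>n\geq2$, $c\in C^\infty(\R^m\times\R^n)$ and $y_*\in\R^n$, and suppose that $(-D_yc(\cdot,y_*),\mu)$ is admissible. Let $\Omega\subset\R^n$ be a bounded, uniformly convex domain. Assume that \eqref{eq:VW} holds on a ball about $y_*$, that \eqref{eq:f} holds, and that the first two derivatives of $\Lambda=\log\circ(f')^{-1}$ are bounded above on $[0,\infty)$. Then, for all small $\delta>0$, every minimizer of \eqref{eq:J} with $Y=y_*+\delta\Omega$ is nested and has a Lipschitz optimal map.
\end{corollary}

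\begin{proof}
Let $I=-D_yc(\cdot,y_*)$, and transfer the problem to $\Omega$ by setting
\[
c_\delta(x,y)=\frac{c(x,y_*+\delta y)-c(x,y_*)}\delta,\qquad v_\delta(y)=\frac{v(y_*+\delta y)}\delta .
\]
Then $v_\delta$ is the potential for the cost $c_\delta$ and the density $\delta^n\bar\nu(y_*+\delta y)$. This change of variables preserves nestedness. On bounded sets, $c_\delta+I(x)\cdot y=O(\delta)$ in $C^8$.

Since $f'(1/|Y|)\to\infty$ as $\delta\to0$, \eqref{eq:range} gives $-v-F\geq0$ for small $\delta$. Let $\tilde\Lambda$ equal $\Lambda$ on $[0,\infty)$, and equal its tangent line at $0$ on $(-\infty,0)$. Then \eqref{eq:Psi} holds for the rescaled problem with
\[
\Psi(y,s)=n\log\delta+\tilde\Lambda\big(\delta s-F(y_*+\delta y)\big).
\]
The Lipschitz and semiconcavity constants of this function are bounded independently of $\delta$ and $\nu$. So Theorem \ref{thm:criterion} applies for small $\delta$.
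\end{proof}

\begin{example}
Let $\Sigma:\R^n\to\R^m$ be a smooth immersion, let $c(x,y)=\frac12|x-\Sigma(y)|^2$, and let $f$ be the entropy, for which $\Lambda$ is affine. Let $\bar\mu$ be proportional to $(1-|x|^2)^\gamma$ on the unit ball, where $\gamma\geq0$ and $m+2\gamma\geq3n-2$. For surfaces ($n=2$), this allows the uniform measure whenever $m\geq4$, and any $\gamma\geq\frac12$ when $m=3$.

Since $D_yc(\cdot,y_*)$ is affine, Corollary \ref{cor:small} shows that the minimizer is nested when $V=W=0$ and $Y$ is a small ball about $y_*$. This is a higher dimensional analogue of the short arc in \cite[Corollary 12]{NP}. If instead $\Sigma(y)=(y,t\Sigma_0(y))$ is a graph, then Theorem \ref{thm:main} gives nestedness over any fixed uniformly convex $Y$ for small $|t|$.
\end{example}

\subsection{Sharpness of the exponent}

For a compactly supported density, semiconvexity of $\bar\mu^\alpha$ becomes a weaker condition as $\alpha$ increases. We show that condition (a) of Definition \ref{def:adm} cannot be weakened in this way. Write $x=(z,\theta)\in\R^n\times\R^{m-n}$, and let $X=\{|z|<1,\ |\theta|<1\}$.

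\begin{theorem}\label{thm:sharp}
Let $m>n\geq2$ and $\alpha>1/(n-1)$. Take $f(s)=s\log s$ and $V=W=0$. There exist
\begin{itemize}
\item a ball $Y\subset\R^n$,
\item a probability density $\bar\mu$, positive almost everywhere in $X$ and zero outside $X$, with $\bar\mu^\alpha\in C^2(\R^m)$, and
\item functions $h_j\in C_c^\infty(\R^m\times\R^n)$ which tend to $0$ in every $C^k$ norm,
\end{itemize}
such that, for every $j$, the minimizer of \eqref{eq:J} with the cost $c_j=-z\cdot y+h_j$ is not nested.
\end{theorem}

\begin{proof}
We first construct a solution for the cost $c_0=-z\cdot y$ whose potential is not uniformly convex. We then perturb the cost for a small fraction of the agents.

\emph{Step 1: an anisotropic convex function.}
Write $z=(z_1,z')$. Given $0<s_2<\frac12\leq s_1<1$, set $w(0)=0$, and for $z\neq0$ let $w(z)$ be the unique $t>0$ such that
\[
\Phi(z,t):=z_1^2\,t^{-2s_1}+|z'|^2\,t^{-2s_2}=1 .
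\]
Say that a function has degree $d$ if it is multiplied by $t^d$ under $z\mapsto(t^{s_1}z_1,t^{s_2}z')$. A partial derivative lowers the degree by at most $s_1$. The function $w$ is smooth away from $0$ and has degree $1$, so $w\in C^1(\R^n)$. It equals $1$ on the unit sphere.

Suppose first that $s_1=\frac12$. Let $|z|=1$, $\dot z\in\R^n$ and $\dot t=Dw\cdot\dot z$. Differentiating $\Phi(z,w(z))=1$ twice gives
\[
|\Phi_t|\,D^2w\,\dot z\cdot\dot z=2(\dot z_1-z_1\dot t)^2+2|\dot z'-2s_2z'\dot t|^2+2s_2(1-2s_2)|z'|^2\dot t^2 .
\]
If this vanishes, then $\dot z=2\dot t\,(s_1z_1,s_2z')$. Euler's relation $Dw\cdot(s_1z_1,s_2z')=1$ then gives $\dot t=2\dot t$, so $\dot z=0$. Thus $D^2w>0$ on the unit sphere. By compactness this persists for $s_1$ slightly larger than $\frac12$, and by scaling it then holds on $\R^n\setminus\{0\}$.

Since $\alpha(n-1)>1$, we can therefore fix $s_2$ small, and then $s_1>\frac12$ close to $\frac12$, such that $D^2w>0$ away from $0$ and
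\begin{equation}\label{eq:degree}
\alpha\big(n-2s_1-2(n-1)s_2\big)>2s_1 .
\end{equation}
The left side is the degree of $(\det D^2w)^\alpha$.

\emph{Step 2: the unperturbed problem.}
Let $\varphi(0)=-1$ and $\varphi'(0)=0$, with $\varphi''(s)=A\exp(-1/(1-s^2))$ for $|s|<1$ and $\varphi''=0$ otherwise. Take $A$ so large that $\varphi(\frac12)\geq2$. Choose a regularized maximum: a smooth convex function of two variables, with nonnegative partial derivatives of sum $1$, which equals the maximum when the variables differ by at least $\frac12$. Let $\tilde w$ be the regularized maximum of $w(z)$ and $\varphi(|z|)$ for $|z|\leq1$, and let $\tilde w=\varphi(|z|)$ for $|z|\geq1$.

Then $\tilde w=w$ near $0$, and $\tilde w=\varphi(|z|)$ for $|z|\geq\frac12$. The function $\tilde w$ is convex and $C^1$, and it is smooth with positive definite Hessian on $\{0<|z|<1\}$. Its gradient maps the closed unit ball homeomorphically onto $\bar Y$, where $Y=B(0,\varphi'(1))$.

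Let $\phi_0\in C^1(\bar Y)$ be the Legendre transform of $\tilde w$. Add a constant to $\tilde w$ so that $\nu_0=e^{\phi_0}dy$ is a probability measure on $Y$. Then $D\tilde w$ pushes the density
\[
\rho=\det D^2\tilde w\;\exp(z\cdot D\tilde w-\tilde w)
\]
forward to $\nu_0$. This density is positive for $0<|z|<1$. By the choice of $\varphi$, $\rho^\alpha$ is smooth on $\R^n\setminus\{0\}$. Since $z\cdot Dw-w$ has degree $1$, \eqref{eq:degree} shows that $\rho^\alpha$ and its derivatives up to order two tend to zero at the origin. So $\rho^\alpha\in C^2(\R^n)$.

As $w(z_1,0)=|z_1|^{1/s_1}$ and $w$ is even in $z'$, near the origin we have
\[
\phi_0(y_1,0)=\phi_0(0)+C|y_1|^{1/(1-s_1)} .
\]
The exponent is larger than $2$. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:notconvex}
\phi_0-\tfrac\epsilon2|y|^2\ \text{ is not convex on any ball about }0 .
\end{equation}

\emph{Step 3: the perturbation.}
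For $j\geq2$, let $\omega_j(\theta)\in[0,1]$ be smooth and supported in $\{1-1/j<|\theta|<1\}$, with $\omega_j(\theta_j)=1$ for some $\theta_j$. Let
\[
h_j=-\tfrac12\epsilon_j\,\omega_j(\theta)\,|y|^2,
\]
multiplied by a fixed cutoff which equals $1$ near $\bar X\times\bar Y$. Choose $\epsilon_j>0$ such that $\|h_j\|_{C^j}\leq1/j$. We consider densities $\bar\mu=\rho(z)\rho_1(\theta)$, where $\rho_1$ is a positive probability density on $\{|\theta|<1\}$, and we put $m_j=\int_{|\theta|>1-1/j}\rho_1$.

We claim that for each $j$ there is $m_j^*>0$, independent of $\rho_1$, such that the minimizer $\nu$ for $c_j$ is not nested if $m_j\leq m_j^*$. Suppose not. Fix $j$, and take a sequence of densities $\rho_1$ with $m_j\to0$ and with nested minimizers.

Since $c_0\geq-\tilde w(z)-\phi_0(y)$, every $\nu$ satisfies
\[
\T_{c_0}(\mu,\nu)+\int\bar\nu\log\bar\nu\,dy\geq-\int\tilde w\rho\,dz+\int\bar\nu\log(\bar\nu/\bar\nu_0)\,dy,
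\]
with equality for $\nu=\nu_0$. Also $|\T_{c_j}(\mu,\cdot)-\T_{c_0}(\mu,\cdot)|\leq Cm_j$. So the relative entropy of the minimizers with respect to $\nu_0$ tends to zero. By Proposition \ref{prop:opt} we can normalize $\phi=-v$ so that $\bar\nu=e^\phi$. The functions $\phi$ are uniformly Lipschitz, so they converge uniformly to $\phi_0$. They are convex, because $-c_j$ is convex in $y$. Their subgradients therefore converge to $D\phi_0$ locally uniformly in $Y$.

Since $D\phi_0(0)=0$, there is a fixed ball $B$ about $0$ on which, far enough along the sequence, $|D\phi(y)-\epsilon_jy|<1$ almost everywhere. For such $y$, the point $x=(D\phi(y)-\epsilon_jy,\theta_j)$ belongs to $X_=(y,Dv(y))$. By nestedness, for almost every $y\in B$ the point $y$ is a best reply of this $x$. In other words, $\phi-\frac{\epsilon_j}2|\cdot|^2$ has a supporting plane at almost every point of $B$, and so it is convex on $B$. Passing to the limit contradicts \eqref{eq:notconvex}. This proves the claim.

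Finally, for $i\geq2$ let $\chi_i\geq0$ be smooth and positive exactly on $\{|\theta|<1-1/i\}$. Take $\rho_1$ proportional to $\big(\sum_it_i\chi_i\big)^{1/\alpha}$, where $t_2=1$ and the $t_i>0$ decrease rapidly. Only the terms with $i>j$ are nonzero on $\{|\theta|>1-1/j\}$. If the decrease is fast enough, then $\rho_1^\alpha$ is smooth on $\R^{m-n}$ and $m_j\leq m_j^*$ for all $j$. The density $\bar\mu=\rho\rho_1$ has the required properties.
\end{proof}

\appendix

\section{Integrals over level sets}\label{app}

Conditions (a) and (b) of Definition \ref{def:adm} enter the proofs only through the following lemma.

\begin{lemma}\label{lem:fibre}
Let $(I,\mu)$ be admissible. There are $\epsilon,C>0$ with the following property. Let $\tilde I(x,t)\in\R^n$ and $w(x,t)\in\R$ be defined on $\R^m\times\R^n$, with $\|\tilde I-I\|_{C^7}+\|w-1\|_{C^6}\leq\epsilon$. Define $r\geq0$ by
\[
r(t,p)^{n-1}=\int_{\{x\in X:\,\tilde I(x,t)=p\}}\frac{w\,\bar\mu}{\sqrt{\det(D_x\tilde I\,D_x\tilde I^T)}}\,d\mathcal H^{m-n}.
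\]
Then $r$ is continuous and $r\leq C$. On $\{r>0\}$, it is locally $C$-Lipschitz and locally $C$-semiconvex.
\end{lemma}

\begin{proof}
In coordinates of the form $(p,\theta)=(\tilde I(x,t),\theta(x))$, with $\theta\in\R^{m-n}$, the integral becomes $\int w\bar\mu\,|\det\partial x/\partial(p,\theta)|\,d\theta$. All bounds below are uniform in $\tilde I$, $w$ and $t$.

\emph{Case (a).}
Cover $\bar X$ by finitely many small balls $B_i$ centered in $\bar X$. Let $\theta_i$ be the orthogonal projection onto the kernel of $DI$ at the center of $B_i$. If the balls and $\epsilon$ are small, then $(\tilde I(\cdot,t),\theta_i)$ is a diffeomorphism of $B_i$ onto its image, and its inverse $x_i(t,p,\theta)$ is bounded in $C^3$. Choose nonnegative $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i^{n-1}=1$ on $\bar X$. Then
\[
r^{n-1}=\sum_i\int r_i^{n-1}\,d\theta,\qquad
r_i=\big(\chi_i\,(w\bar\mu)^{\frac1{n-1}}\big)(x_i)\;\Big|\det\frac{\partial x_i}{\partial(p,\theta)}\Big|^{\frac1{n-1}},
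\]
where $r_i$ is extended by zero and $\theta$ ranges over a fixed bounded set.

The function $\bar\mu^{1/(n-1)}$ is semiconvex with compact support, so it is bounded and Lipschitz. These three properties are preserved under composition with maps bounded in $C^2$, and under multiplication by nonnegative functions bounded in $C^2$. So each $r_i(\cdot,\cdot,\theta)$ is bounded, Lipschitz and semiconvex, uniformly in $\theta$.

By duality, $r$ is the supremum of the functions $\sum_i\int r_i\varphi_i(\theta)\,d\theta$, over nonnegative families $(\varphi_i)$ in the unit ball of the dual of $L^{n-1}$. These families are bounded in $L^1$. Hence $r$ is bounded, Lipschitz and semiconvex.

\emph{Case (b).}
Let $d=m-n$. After an affine change of variables, $x=(z,\theta)$ and $I(x)=z$. For small $\epsilon$, $(p,\theta)=(\tilde I(x,t),\theta)$ is a global system of coordinates. In these coordinates $\varrho$ becomes a function $\tilde\varrho(t,p,\theta)$ which is $C^7$ close to $\varrho(p,\theta)$ for bounded $(p,\theta)$, and
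\[
r^{n-1}=\int_{\{\tilde\varrho>0\}}\tilde\varrho^{\,\gamma}\,k_0(t,p,\theta)\,d\theta .
\]
For bounded $(p,\theta)$, the function $k_0$ is bounded in $C^6$ and bounded away from zero.

Since $X$ is bounded, it suffices to consider $p$ in a fixed ball, and $\theta$ in a fixed ball which we may take as large as we like. There $\tilde\varrho$ is uniformly concave in $\theta$. It attains its maximum $H(t,p)$ at an interior point $\theta_*(t,p)$, and both $H$ and $\theta_*$ are bounded in $C^6$.

Write $\theta=\theta_*+se$ with $s\in\R$ and $e\in S^{d-1}$, so that $d\theta=\frac12|s|^{d-1}ds\,de$. Taylor's formula gives $\tilde\varrho=H-s^2A(t,p,s,e)$, where $A$ is bounded in $C^5$ and bounded away from zero. Put $\varsigma=s\sqrt A$. By uniform concavity, $\partial_s\varsigma=-\partial_s\tilde\varrho/(2\varsigma)$ is bounded away from zero. So we may use $\varsigma$ as the variable of integration, and
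\[
k_0\,d\theta=|\varsigma|^{d-1}k_1(t,p,\varsigma,e)\,d\varsigma\,de,
\]
with $k_1$ bounded in $C^4$ and bounded away from zero. Rescaling $\varsigma$ by $\sqrt{H}$ gives
\[
r^{n-1}=H_+^{\gamma+d/2}\,k_2\big(t,p,\sqrt{H_+}\big),
\]
where
\[
k_2(t,p,\sigma)=\int_{S^{d-1}}\int_{-1}^1(1-\varsigma^2)^\gamma|\varsigma|^{d-1}k_1(t,p,\sigma\varsigma,e)\,d\varsigma\,de .
\]

The function $k_2$ is $C^4$ and even in $\sigma$. The operator $\sigma^{-1}\partial_\sigma$ maps even $C^j$ functions boundedly to even $C^{j-2}$ functions. Hence $k_2(t,p,\sqrt{H(t,p)})$ has bounded derivatives up to order two on $\{H>0\}$. Thus $r$ is continuous and bounded, and on $\{r>0\}=\{H>0\}$,
\[
r=H^{\gamma'}k_3,\qquad\gamma'=\frac{2\gamma+m-n}{2(n-1)}\geq1,
\]
where $k_3>0$ has bounded derivatives up to order two. The gradient of $r$ is bounded. The only term of $D^2r$ which can be unbounded is $\gamma'(\gamma'-1)H^{\gamma'-2}k_3\,DH\otimes DH$, and this term is positive semidefinite.
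\end{proof}

\end{document}
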